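# Sharp Depth Thresholds for Universal Approximation with Gauge Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge equivariant bilinear networks compute gauge invariant quantities from the Wilson loops at a lattice site. The universal approximation theorem of Huang et al. treats one loop per site, in $L^2$, at unbounded depth. We determine which functions these networks approximate at each fixed depth, for any compact matrix group and any number $m$ of loops. We then locate the depth at which they become universal for $\mathrm U(N)$. For one loop, $L$ blocks are universal in $L^p$ exactly when $N\le 2^{L+1}$. For $m\ge2$ loops, the transition occurs at
$$2^L=\log_{2m-1}\bigl(N^2\lceil\log_{2m-1}N\rceil\bigr),$$
up to an additive error between $-2$ and $10$. The required depth is thus doubly logarithmic in $N$, whereas uniform approximation needs logarithmic depth. The main step shows that almost every tuple of unitary matrices is determined by traces of words whose length exceeds the parameter counting bound by only an absolute constant.

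## 1 Introduction

Many observables of lattice systems are unchanged when a separate change of basis is made at every site. Gauge equivariant networks build this symmetry into their layers. Huang et al. [1] used one such architecture, GEBLNet, to learn Chern numbers of insulators with $N$ filled bands, where the gauge group is $\mathrm U(N)$. Their main theorem states that GEBLNet approximates every square integrable class function when the activation is bounded and non-decreasing.

That theorem lets the depth grow with the target and the accuracy, so it does not say how many bands a given architecture can handle. It also concerns a single Wilson loop per site, while a four-dimensional lattice has six. Finally, it covers neither the ReLU activation nor the normalization layer used in the experiments of [1].

We remove these restrictions and find that additional inputs make universality cheaper. With $N=10^4$ bands, universality in $L^2$ takes exactly thirteen blocks for one loop per site, and exactly four blocks for six loops.

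Our contributions are the following.

- We describe the closure of the networks of each fixed depth, in the uniform norm and in $L^p$. The description covers every compact matrix group, any number of loops, ReLU and trace normalization.
- For $m\ge2$ loops in $\mathrm U(N)$ or $\mathrm{SU}(N)$, we find the word length needed to determine almost every input, up to an absolute additive constant. This gives the exact minimal depth for all $N$ outside a set of logarithmic density zero. For the remaining large $N$, it leaves two consecutive candidates.
- For one loop in $\mathrm U(N)$, we find the exact minimal depth for every $N$. The Chern number itself requires the full $L^2$ depth.
- We show that the theorem of [1] needs a hypothesis on the representation for general compact Lie groups, and that every such group has a suitable representation.

## 2 Literature Review

The bilinear and activation layers considered here come from Favoni et al. [2], who showed how stacking their layers builds larger Wilson loops. Huang et al. [1] observed that $L$ blocks give access to the traces of the first $2^L$ powers of one matrix. Our Theorem 2 develops this observation, using the classical theory of shallow networks [3, 4]. For other equivariant architectures, universality under separation constraints is studied in [5] and approximation rates in [6].

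Traces of words generate the polynomial invariants of matrix tuples [7]. The word length needed to separate *all* orbits is controlled by the length of matrix algebras, for which see [8] and the recent improvements [9, 10]. For one unitary matrix, Haake et al. [11] noted that about $N/2$ traces determine the characteristic polynomial. The one-loop and uniform parts of our main theorem are short consequences of Theorem 2 and facts of this kind.

The closest work on *generic* tuples is the following. Klep and Špenko [12] proved that words of length $2\lceil\log_mN\rceil$ in $m$ generic matrices span the matrix algebra. Traces of length one more than twice the spanning length then identify the tuple, up to conjugation and a root of unity; see Czapliński, Michałek and Seynnaeve [13]. The same doubling occurs in [14, 15]. These results give length about $4\log_mN$. This is of the right order, but it is more than twice the true threshold and therefore overestimates the depth for every large $N$. For words of a fixed length without inverses, [13] conjectures that counting parameters gives the dimension of the image of the trace map. We treat words with inverses, and we need uniqueness as well as dimension.

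Our proof avoids the doubling by a degeneration that turns traces into matrix elements. We combine it with two known devices: reconstruction from a Hankel matrix [16], and the observation from control theory that one further derivative suffices once a transcendence degree has stabilized [17].

## 3 Learning Local Gauge Invariants

### 3.1 Wilson loops and Chern numbers

Consider a periodic $D$-dimensional grid with $N_{\rm site}$ sites and all side lengths at least three. Link matrices $U_k^\mu\in\mathrm U(N)$ define $m=\binom D2$ Wilson loops at each site $k$,
$$W_k^{\mu\nu}=U_k^\mu\,U^\nu_{k+\hat\mu}\,(U^\mu_{k+\hat\nu})^\dagger(U_k^\nu)^\dagger,\qquad \mu<\nu .$$
For $D=2$, the discrete Chern number [18] is
$$\tilde C=\sum_k\varphi(W_k),\qquad \varphi(W)=\tfrac1{2\pi}\operatorname{Arg}\det W .$$
Higher discrete Chern numbers are likewise sums of bounded gauge invariant functions of the loops at one site.

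In the general dataset of [1], the links are independent and Haar distributed. The $m$ loops at a site are then also independent and Haar distributed, because $W^{\mu\nu}_k$ is the only one of them containing $U^\nu_{k+\hat\mu}$.

### 3.2 Gauge symmetry and traces

Let $G\subset\mathrm U(N)$ be a closed subgroup and write $W=(W_1,\dots,W_m)\in G^m$ for the loops at one site. A gauge transformation conjugates all $W_i$ by one element of $G$. A function unchanged by this action is called *invariant*; for $m=1$ these are the class functions. All $L^p$ norms and null sets refer to the Haar probability measure on $G^m$, and $1\le p<\infty$. Targets are real valued, since real and imaginary parts can be treated separately.

For an element $w$ of the free group on $m$ generators, let $|w|$ be its reduced length and $w(W)$ its value at $W$. Put
$$\tau_\ell(W)=\bigl(\operatorname{Tr}w(W)\bigr)_{|w|\le\ell}.$$
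We say that $W$ is *determined at length $\ell$* if every $W'\in G^m$ with $\tau_\ell(W')=\tau_\ell(W)$ is gauge equivalent to $W$.

## 4 Network Architecture

GEBLNet [1] acts at each site on a list of $N\times N$ matrices $Z_\gamma$, called channels. The initial channels are $W_1,\dots,W_m$. A *block* consists of the following three layers.

**GEBL (bilinear layer).** Each new channel is an arbitrary complex linear combination of products $YY'$, where $Y$ and $Y'$ range over the identity, the old channels and their adjoints.

**GEAct (activation layer).** For a fixed $\sigma:\mathbb R\to\mathbb R$, each $Z_\gamma$ is replaced by $\sigma(\operatorname{Re}\operatorname{Tr}Z_\gamma)\,Z_\gamma$.

**TrNorm (normalization layer).** All channels are divided by $|\operatorname{mean}_\gamma\operatorname{Tr}Z_\gamma|$. Where this number vanishes, we set the result to zero.

After the last block, the local output is a real affine function of the real and imaginary parts of the channel traces. Let $\mathcal{BLN}^L_\sigma$ be the set of local outputs of networks with $L\ge1$ blocks and arbitrary widths. All our results hold both with and without TrNorm.

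## 5 Depth Thresholds of the Model

**Definition 1.** An activation $\sigma$ is *admissible* if it is bounded and Riemann integrable on every bounded interval, and is not almost everywhere equal to a polynomial.

ReLU is admissible, as is every non-constant bounded non-decreasing function. We fix an admissible $\sigma$ throughout.

**Definition 2.** Depth $L$ is *$L^p$-universal* if every invariant function in $L^p(G^m)$ is an $L^p$ limit of elements of $\mathcal{BLN}^L_\sigma$. It is *uniformly universal* if every continuous invariant function is a uniform limit of such elements.

Our main result is the following.

**Theorem 1 (Universal Approximation at Minimal Depth).** *Let $G=\mathrm U(N)$ with $N\ge2$.*

*(a) For $m=1$, depth $L$ is $L^p$-universal if and only if $2^{L+1}\ge N$. It is uniformly universal if and only if $2^L\ge N$.*

*(b) For $m\ge2$, put*
$$q=2m-1,\qquad \Lambda=2\log_qN+\log_q\lceil\log_qN\rceil .$$
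*Depth $L$ is $L^p$-universal if $2^L\ge\Lambda+10$, and it is not $L^p$-universal if $2^L\le\Lambda-2$. The same holds for $G=\mathrm{SU}(N)$.*

*(c) For $m\ge2$, uniform universality requires $2^L\ge N$. It holds if $2^L\ge4N\log_2N+12N$.*

By (b), the minimal depth is exactly $\lceil\log_2\Lambda\rceil$ unless the interval $(\Lambda-2,\Lambda+10)$ contains a power of two. For fixed $m$, the exceptional $N$ belonging to one power of two lie within a factor $q^6$ of each other. Only $O(\log\log x)$ powers of two are relevant for $N\le x$, so the exceptions have logarithmic density zero. Once $\Lambda\ge14$, the interval contains at most one power of two, so at most one depth is left undecided.

The complete proof is in Appendices A–C. It rests on two results, the first of which identifies what a network of fixed depth can approximate.

**Theorem 2.** *Let $G\subset\mathrm U(N)$ be closed and $m,L\ge1$. A continuous function on $G^m$ is a uniform limit of elements of $\mathcal{BLN}^L_\sigma$ if and only if it is constant on the fibers of $\tau_{2^L}$. A function in $L^p(G^m)$ is an $L^p$ limit of such elements if and only if it agrees almost everywhere with a Borel function of $\tau_{2^L}$.*

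**Corollary 3.** *Depth $L$ is uniformly universal if and only if every $W$ is determined at length $2^L$. It is $L^p$-universal if almost every $W$ is determined at that length.*

*Proof.* The first claim follows because continuous invariant functions separate the orbits of a compact group.

For the second, let $f$ be continuous and invariant. On the image of $\tau_{2^L}$ put $F(y)=\max\{f(W):\tau_{2^L}(W)=y\}$. This function is upper semicontinuous, hence Borel, and $f=F\circ\tau_{2^L}$ at every determined point. So Theorem 2 applies to $f$. By averaging over $G$, such $f$ are dense among the invariant $L^p$ functions. ∎

The second result is the core of the paper.

**Theorem 4.** *Let $m,N\ge2$ and $q=2m-1$, and let $G$ be $\mathrm U(N)$ or $\mathrm{SU}(N)$.*

*(i) Let $r\ge1$ and $c\ge2$ be integers with $q^r\ge N-1$ and $q^{c-1}\ge r$. Then almost every $W\in G^m$ is determined at length $2r+c+6$.*

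*(ii) Let $\ell\ge1$. If every function $\operatorname{Tr}w$ agrees almost everywhere with a function of $\tau_\ell$, then*
$$\frac{q+1}{q-1}\sum_{j=1}^\ell\frac{q^j}{j}\ \ge\ \begin{cases}(m-1)N^2+1,&G=\mathrm U(N),\\ (m-1)(N^2-1),&G=\mathrm{SU}(N).\end{cases}\tag{1}$$

*Sketch of proof of Theorem 1(b).* By Theorem 2, the question is whether traces of length at most $2^L$ determine almost every input. There are about $q^\ell/\ell$ cyclic words of length at most $\ell$, and comparing this with the dimension of the orbit space gives the lower bound.

For the upper bound, we complexify and send one eigenvalue of $W_1$ to infinity, while weakening its coupling to the other matrices. The rates are chosen so that $W_1^c$ acts as a rank one projection and smaller powers do not see the large eigenvalue. A trace containing one such power becomes a matrix element. Matrix elements of length about $2\log_qN$ determine a generic tuple, and forbidding the power $W_1^c$ in them is harmless when $c\approx\log_q\log_qN$. Thus short traces have the maximal transcendence degree. One further letter then gives uniqueness. ∎

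For other groups, the choice of representation matters. For $\mathrm{SO}(2)\subset\mathrm U(2)$ and $m=1$, all outputs are even functions of the rotation angle $\theta$, so the class function $\sin\theta$ cannot be approximated at any depth. The theorem of [1] holds for general groups in the following form, with uniform convergence and fixed depth.

**Proposition 5.** *Let $m=1$ and $2^L\ge N$. Depth $L$ is uniformly universal for $G\subset\mathrm U(N)$ if and only if elements of $G$ with the same eigenvalues, counted with multiplicity, are conjugate in $G$. Every compact Lie group has a faithful unitary representation with this property.*

*Proof.* The first statement follows from Corollary 3 and Newton's identities.

Characters separate conjugacy classes by the Peter–Weyl theorem. The algebra of representative functions on $G\times G$ is finitely generated, hence Noetherian. So the ideal generated by all functions $\chi(g)-\chi(h)$ is generated by finitely many of them. The characters of the corresponding representations $\rho_1,\dots,\rho_s$ therefore separate classes.

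Choose an integer $M>\max_i\dim\rho_i$, and let $\rho$ be the direct sum containing $M^{i-1}$ copies of $\rho_i$ for each $i$. The base $M$ digits of the multiplicity of an eigenvalue of $\rho(g)$ are its multiplicities in the $\rho_i(g)$. Hence the spectrum of $\rho(g)$ determines the class of $g$. In particular, $\rho$ is faithful. ∎

## 6 Consequences for Chern Numbers

**Two-dimensional grids.** The threshold in Theorem 1(a) is already forced by the Chern number.

**Corollary 6.** *For $D=2$ and independent Haar links in $\mathrm U(N)$, $N\ge2$,*
$$\inf_{f\in\mathcal{BLN}^L_\sigma\cap L^2}\ \mathbb E\,\Bigl|\sum_kf(W_k)-\tilde C\Bigr|^2=N_{\rm site}\,\bigl\|\varphi-\mathbb E[\varphi\mid\tau_{2^L}]\bigr\|_2^2 .$$
*This quantity vanishes if and only if $N\le2^{L+1}$.*

The proof is in Appendix C. The baseline model of [1] has three blocks. With enough channels, this depth approximates the Chern number for sixteen bands, and no width suffices for seventeen. The drop in accuracy at eight bands reported in [1] is therefore not forced by the depth.

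**Four-dimensional grids.** Here $m=6$ and $q=11$. Theorem 4(i) with $r=4$ and $c=2$ gives length $16$ for $N\le11^4$. For $\ell=8$, the left side of (1) is less than $3.6\cdot10^7<5\cdot2700^2$. Hence the minimal $L^p$-universal depth is exactly four for $2700\le N\le14641$. In particular, four blocks approximate the local density of the second Chern number for all $N\le14641$.

**Scope.** In the construction behind Theorem 1(b), the first $L-1$ blocks have $O_m(N\sqrt{\log N})$ channels and depend on neither the target nor the accuracy. We do not bound the width of the last block or the size of the weights, and we make no claim about training.

## Appendix A. Approximation at Fixed Depth

We use the following classical fact ([3] and [4, Section 3]), and recall its proof.

**Lemma 7.** *For admissible $\sigma$ and compact $K\subset\mathbb R^n$, every continuous function on $K$ is a uniform limit of linear combinations of functions $\sigma\circ\lambda$ with $\lambda$ affine.*

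*Proof.* For $\psi\in C_c^\infty(\mathbb R)$, the Riemann sums for $\sigma*\psi$ converge locally uniformly, by Darboux's criterion. So every $(\sigma*\psi)\circ\lambda$ is such a limit. For each $j\ge0$, the distribution $\sigma^{(j)}$ is nonzero, so $(\sigma*\psi)^{(j)}(\beta)\ne0$ for some $\psi$ and $\beta$. Difference quotients of $(\sigma*\psi)(t\,\xi\cdot x+\beta)$ in $t$ at $t=0$ now produce $(\xi\cdot x)^j$. These powers span the polynomials, which are dense in $C(K)$. ∎

*Proof of Theorem 2.* **Necessity.** After $j$ blocks, every channel has the form
$$\sum_{|w|\le2^j}\alpha_w\bigl(\tau_{2^j}(W)\bigr)\,w(W)$$
with Borel coefficients $\alpha_w$. This follows by induction. Adjoints preserve the form because $w(W)^\dagger=w^{-1}(W)$. GEBL at most doubles the word length, and the other two layers multiply by Borel functions of the channel traces.

Every output is therefore a Borel function of $\tau_{2^L}$. Constancy on fibers passes to uniform limits, and the $\tau_{2^L}$-measurable functions form a closed subspace of $L^p$.

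**Sufficiency.** Let $\ell\le2^L$. We approximate $F\circ\tau_\ell$ uniformly, for any continuous $F$ on the compact image of $\tau_\ell$. Choose $u_0\ne0$ with $\sigma(u_0)\neq0$.

For $j<L$, let the bilinear layer of block $j$ produce the channels
$$\frac{u_0}{N}I\pm iH,\qquad H\in\Bigl\{\frac{w(W)+w(W)^\dagger}{2},\ \frac{w(W)-w(W)^\dagger}{2i}\Bigr\},\qquad |w|\le\min\{2^j,\lceil\ell/2\rceil\}.$$
Since $H$ is Hermitian, every channel trace has real part $u_0$. So GEAct multiplies all channels by $\sigma(u_0)$. The mean trace is then $u_0\sigma(u_0)$, so TrNorm also multiplies by a nonzero constant. Each of the listed matrices $w(W)$ is thus a fixed linear combination of the outputs of the block. By induction, the next bilinear layer can produce the channels required of it. The last one can produce any linear combination of words of length at most $\ell$.

By Lemma 7, we may replace $F$ by $\sum_{j=1}^J\beta_j\,\sigma\circ\lambda_j$ with real affine $\lambda_j$. There are linear combinations $H_j$ of words of length at most $\ell$ such that $H_j(W)$ is Hermitian and $\operatorname{Tr}H_j(W)=\lambda_j(\tau_\ell(W))$. In the last block use the channels $H_j+\frac iNI$. After GEAct, their traces have imaginary parts $\sigma(\lambda_j(\tau_\ell(W)))$. Without TrNorm, the readout now gives the desired sum.

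With TrNorm, add the channel $\frac{u_0+iM}{N}I$. The normalizing denominator becomes
$$\frac{M|\sigma(u_0)|}{J+1}\bigl(1+O(1/M)\bigr),$$
uniformly on $G^m$. Absorb the constant factor into the readout and let $M\to\infty$.

Finally take $\ell=2^L$. By compactness, a continuous function that is constant on the fibers of $\tau_\ell$ has the form $F\circ\tau_\ell$ with $F$ continuous. Continuous $F$ are also dense in $L^p$ of the image measure. This proves both statements. ∎

## Appendix B. Determination by Short Words

Let $m,N\ge2$, and put $n=N-1$ and $d=(m-1)N^2+1$. We name the free generators $a,b_2,\dots,b_m$ and abbreviate $b=b_2$. Words are evaluated at tuples $(A,B_2,\dots,B_m)$ in $\mathcal X=\mathrm{GL}_N(\mathbb C)^m$.

Let $V_\ell$ be the linear span of the functions $\operatorname{Tr}w$ with $|w|\le\ell$, and let $K_\ell\subset\mathbb C(\mathcal X)$ be the field generated by $V_\ell$. By the Jacobian criterion, the transcendence degree of $K_\ell$ over $\mathbb C$ is the maximal dimension of the span of the differentials of $V_\ell$ at a point. The maximum is attained on a dense open set.

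For a generic tuple, $A$ has simple spectrum and $B_2$ has no zero entry in an eigenbasis of $A$. Only scalars commute with such a tuple, so its conjugation orbit has dimension $N^2-1$. Traces are constant on orbits, and hence
$$\operatorname{trdeg}K_\ell\le mN^2-(N^2-1)=d\qquad\text{for all }\ell.\tag{2}$$

We also use that $\mathrm U(N)^m$ is connected and Zariski dense in $\mathcal X$. A nonzero regular function on $\mathcal X$ therefore restricts to a nonzero real analytic function on $\mathrm U(N)^m$, whose zero set is null.

### B.1 Reaching the full transcendence degree

Fix $r$ and $c$ as in Theorem 4(i). A *string* is a finite sequence of letters $a^{\pm1},b_j^{\pm1}$, not necessarily reduced. Call it *light* if each maximal block of letters $a^{\pm1}$ has total exponent at most $c-1$.

For a string $u$, let $\hat u$ be the element of the group algebra obtained by replacing every letter $b_j^{\pm1}$ with $b_j^{\pm1}-1$. It is a linear combination of group elements no longer than $u$.

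**Lemma 8.** *There are a set $T$ of $n$ light reduced words of length at most $r$, a tuple $X\in\mathrm{GL}_n(\mathbb C)^m$ and a vector $x\in\mathbb C^n$ such that the vectors $\hat t(X)x$, $t\in T$, form a basis.*

*Proof.* There are $(q+1)q^{r-1}$ reduced words of length $r$. At most $rq^{r-c}\le q^{r-1}$ of them contain $a^c$. So at least $q^r\ge n$ are light. Let $T$ consist of $n$ shortest light reduced words, with ties broken arbitrarily. Then $T$ contains the empty word and is closed under deleting the leftmost letter.

Take a vector space with basis $(v_t)_{t\in T}$, and fix a generator $g$. The set $T$ is partitioned into segments $\{g^it:-\alpha\le i\le\beta\}$, where $t\in T$ does not begin with $g^{\pm1}$ and $\alpha,\beta\ge0$ depend on $t$. Identify the span of the basis vectors of a segment with $\mathbb C[\zeta]/(\zeta^{\alpha+\beta+1}-1)$ by
$$v_{g^it}\longmapsto\begin{cases}\zeta^i,&g=a,\\ (\zeta-1)^i,&g\ne a,\ i\ge0,\\ (\zeta^{-1}-1)^{-i},&g\ne a,\ i<0.\end{cases}$$
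The images form a basis, because they are triangular with respect to the basis $\zeta^{-\alpha},\dots,\zeta^\beta$.

Let $g$ act on each segment as multiplication by $\zeta$. Doing this for every generator defines an invertible tuple $X$, and $\widehat{g^i}(X)v_t=v_{g^it}$ on each segment. Induction on word length gives $\hat t(X)v_\emptyset=v_t$ for all $t\in T$. ∎

**Lemma 9.** *For $\ell=2r+c+5$, we have $\operatorname{trdeg}K_\ell=d$.*

*Proof.* **Step 1: a degenerating family.** Let $\Theta$ be the set of parameters $\theta=(s,C,Q_2,\dots,Q_m)$ with
$$s\in\mathbb C^\times,\qquad C\in\mathrm{GL}_n(\mathbb C),\qquad Q_j=\begin{pmatrix}M_j&x_j\\y_j&z_j\end{pmatrix}\in\mathbb C^{N\times N},\qquad I+M_j\in\mathrm{GL}_n(\mathbb C).$$
It is an irreducible variety of dimension $d+n^2$. Put $X=(C,I+M_2,\dots,I+M_m)$. For small $\eta\ne0$, define
$$\Delta=\operatorname{diag}(I_n,\eta^{2c-1}),\qquad A=\operatorname{diag}(C,s\eta^{-2}),\qquad B_j=I+\Delta Q_j .\tag{3}$$

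At $\eta=0$, the matrix $B_j$ is block upper triangular with diagonal blocks $I+M_j$ and $1$. It is therefore invertible near $\Theta\times\{0\}$. We have
$$B_j^{\pm1}-I=\Delta Q_j^\pm,\qquad Q_j^+=Q_j,\qquad Q_j^-=-Q_j(I+\Delta Q_j)^{-1}.$$
Both $Q_j^\pm$ are holomorphic in $(\theta,\eta)$ near $\Theta\times\{0\}$. At $\eta=0$, their upper left blocks are $(I+M_j)^{\pm1}-I$. Moreover,
$$\eta A^c\Delta=\operatorname{diag}(\eta C^c,\ s^c),\qquad A^e\Delta=\operatorname{diag}\bigl(C^e,\ s^e\eta^{2(c-e)-1}\bigr).$$
For every integer $e\le c-1$, these matrices are holomorphic at $\eta=0$, with values $\operatorname{diag}(0,s^c)$ and $\operatorname{diag}(C^e,0)$ respectively.

**Step 2: traces become matrix elements.** Let $u$ be a light string. Substituting the expressions above gives
$$\eta\operatorname{Tr}\bigl[A^c(B_i-I)\,\hat u(A,B)\,(B_j-I)\bigr]=\operatorname{Tr}\bigl[(\eta A^c\Delta)\,Q_i\,(A^{e_0}\Delta)\,P_1\,(A^{e_1}\Delta)\cdots P_h\,(A^{e_h}\Delta)\,Q_j\bigr].$$
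Here $P_1,\dots,P_h$ are the matrices $Q^\pm_\bullet$ belonging to the letters $b_\bullet^{\pm1}$ of $u$. The integers $e_0,\dots,e_h\le c-1$ are the exponents of the possibly empty $a$-blocks before, between and after these letters.

The right side is holomorphic near $\Theta\times\{0\}$, and its value at $\eta=0$ is
$$s^c\,y_i\,\hat u(X)\,x_j .\tag{4}$$
Similarly, $\eta\operatorname{Tr}[A^c(B_j-I)]$ and $\eta^2\operatorname{Tr}A$ extend holomorphically, with values $s^cz_j$ and $s$ at $\eta=0$.

Let $\Phi_\eta(\theta)$ be the list of all these functions, for all $i,j$ and all light $u$ of length at most $2r+3$. For fixed $\eta\ne0$, every entry is an element of $V_{2r+c+5}$ evaluated at (3). If the differential of $\Phi_0$ has rank at least $d$ at some $\theta$, then so does that of $\Phi_\eta$ for small $\eta$. The chain rule and (2) then prove the lemma. It remains to bound the rank of $\Phi_0$.

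**Step 3: Hankel reconstruction.** Take $T$ from Lemma 8, and write $\bar t$ for the string $t$ read backwards. Define $n\times n$ matrices $R$ and $S$ by
$$\text{column $t$ of }R=M_2\,\hat t(X)\,x_2,\qquad\text{row $t$ of }S=y_2\,\hat{\bar t}(X)\,M_2 .$$

By Lemma 8, the vectors $\hat t(X)x_2$ form a basis on a nonempty Zariski open subset of $\Theta$. By transposing the example in that lemma, the same holds for the rows $y_2\hat{\bar t}(X)$. Invertibility of $M_2$ is also a nonempty open condition. Since $\Theta$ is irreducible, $R$ and $S$ are both invertible on a nonempty Zariski open set $\Theta^\circ$.

The value $\Phi_0(\theta)$ determines $s$ and the $z_j$. By (4), it also determines
$$SR,\qquad SCR,\qquad SM_jR,\qquad Sx_j,\qquad y_jR .$$
Indeed, their entries correspond respectively to the strings
$$\bar t\,b\,b\,t',\qquad \bar t\,b\,a\,b\,t',\qquad\bar t\,b\,b_j\,b\,t',\qquad\bar t\,b,\qquad b\,t'\qquad(t,t'\in T).$$
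These have length at most $2r+3$, and they are light because $t,t'$ are light and $c\ge2$.

On $\Theta^\circ$, left multiplication by $(SR)^{-1}$ recovers $R^{-1}CR$, $R^{-1}M_jR$ and $R^{-1}x_j$. Together with $y_jR$, $s$ and $z_j$, these determine $\theta$ up to a change of basis in $\mathbb C^n$. Every fiber of $\Phi_0|_{\Theta^\circ}$ thus lies in one $\mathrm{GL}_n(\mathbb C)$-orbit and has dimension at most $n^2$. The generic rank of $\Phi_0$ is therefore at least $\dim\Theta-n^2=d$. ∎

### B.2 One more letter gives uniqueness

**Lemma 10.** *If $\ell\ge5$ and $\operatorname{trdeg}K_\ell=d$, then almost every $W\in\mathrm U(N)^m$ is determined at length $\ell+1$.*

*Proof.* Put $K=K_{\ell+1}$. By (2), $K$ is algebraic over $K_\ell$.

**Step 1: derivations preserving $K$.** Define derivations $E$ and $\delta_e$, $e\ge1$, of $\mathbb C(\mathcal X)$ on the matrix entries by
$$E(A)=A^2,\quad E(B_j)=0,\qquad\delta_e(A)=0,\quad\delta_e(B_j)=A^eB_j .$$
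Then $E(A^{-1})=-I$ and $\delta_1(B_j^{-1})=-B_j^{-1}A$. So each $\partial\in\{E,\delta_1\}$ maps $V_\ell$ into $V_{\ell+1}$, and hence maps $K_\ell$ into $K$.

Let $f\in K$ have minimal polynomial $P$ over $K_\ell$. Differentiating $P(f)=0$ gives
$$\partial f=-P^\partial(f)/P'(f)\in K,$$
where $P^\partial$ is obtained by applying $\partial$ to the coefficients, and $P'(f)\ne0$ in characteristic zero. Thus $E$ and $\delta_1$ preserve $K$. Since $[E,\delta_e]=e\,\delta_{e+1}$, every $\delta_e$ preserves $K$.

**Step 2: long traces in $K$.** We claim that $K$ contains
$$\operatorname{Tr}A^e\qquad\text{and}\qquad\operatorname{Tr}\bigl(A^{e_1}B_{j_1}\cdots A^{e_h}B_{j_h}\bigr),\quad 1\le h\le3,\tag{5}$$
for all nonnegative exponents. For the first family, start from $\operatorname{Tr}A$ and use $E\operatorname{Tr}A^e=e\operatorname{Tr}A^{e+1}$.

For the second, fix $j_1,\dots,j_h$. Consider the linear map from $\mathbb C[\xi_1,\dots,\xi_h]$ to $\mathbb C(\mathcal X)$ that sends $\xi_1^{e_1}\cdots\xi_h^{e_h}$ to the trace in (5). It intertwines multiplication by $\xi_1^e+\dots+\xi_h^e$ with $\delta_e$. Since power sums generate the symmetric polynomials, the preimage of $K$ is a module over the symmetric polynomials.

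This preimage contains all monomials of degree at most three, because $\ell+1\ge6$. The polynomial ring is generated over the symmetric polynomials by Artin's monomials, those with $e_i\le h-i$. These have degree at most three, so the claim follows.

**Step 3: reconstruction.** For each of the countably many functions $f$ in (5), there are polynomials $P_f,P_f^*$ such that
$$P_f^*(\tau_{\ell+1})\,f=P_f(\tau_{\ell+1})\quad\text{on }\mathcal X,\qquad P_f^*(\tau_{\ell+1})\not\equiv0 .$$
Almost every $W=(A,B_2,\dots,B_m)\in\mathrm U(N)^m$ has the following three properties:

- all the numbers $P_f^*(\tau_{\ell+1}(W))$ are nonzero;
- $A$ has simple spectrum;
- $B_2$ has no zero entry in an orthonormal eigenbasis of $A$.

Fix such a $W$, and let $W'\in\mathrm U(N)^m$ be any tuple with $\tau_{\ell+1}(W')=\tau_{\ell+1}(W)$. Then all the functions (5) agree at $W$ and $W'$. After conjugating both tuples, we may assume that $A'=A$ is diagonal. The coordinate projections are polynomials in $A$, so the quantities
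$$(B_2)_{11},\qquad(B_2)_{1\alpha}(B_2)_{\alpha1},\qquad(B_2)_{1\alpha}(B_j)_{\alpha\beta}(B_2)_{\beta1}$$
agree for the two tuples.

The products of two entries are nonzero. Hence conjugating $W'$ by an invertible diagonal matrix makes the first rows of $B_2$ and $B_2'$ equal. The same products then show that the first columns are equal. The products of three entries now give $B_j'=B_j$ for all $j$.

The original tuples therefore satisfy $W'=gWg^{-1}$ for some invertible $g$. Since both are unitary, $g^\dagger g$ commutes with every $W_i$. The unitary factor in the polar decomposition of $g$ then also conjugates $W$ to $W'$. ∎

*Proof of Theorem 4(i).* For $\mathrm U(N)$, combine Lemmas 9 and 10.

The set of undetermined tuples in $\mathrm U(N)^m$ is preserved when the $W_i$ are multiplied by separate phases, since this multiplies each trace by a fixed phase. The multiplication map $\mathrm U(1)^m\times\mathrm{SU}(N)^m\to\mathrm U(N)^m$ carries Haar measure to Haar measure. So the undetermined set meets $\mathrm{SU}(N)^m$ in a null set of $\mathrm{SU}(N)^m$. Conjugation by $\mathrm U(N)$ and by $\mathrm{SU}(N)$ has the same orbits, which completes the proof. ∎

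### B.3 The lower bound

**Lemma 11.** *Let $\phi=(\phi_1,\dots,\phi_\nu)$ be a smooth real map of constant rank on a manifold. If a smooth real function $f$ agrees almost everywhere with a function of $\phi$, then $df$ lies in the span of the $d\phi_i$ at every point.*

*Proof.* The constant rank theorem gives local coordinates $(x,y)$ on a box in which $\phi$ depends only on $x$, and the $d\phi_i$ span the same space as the $dx_i$. By Fubini's theorem and continuity, $f(x,\cdot)$ is constant for almost every $x$. So $\partial_yf$ vanishes on a dense set, and hence everywhere. ∎

*Proof of Theorem 4(ii).* Let $\nu(\ell)$ be the number of nontrivial conjugacy classes of the free group that contain a word of length at most $\ell$.

By Lemma 9 and Zariski density, there are $d$ traces whose differentials are independent at some point of $\mathrm U(N)^m$. They remain independent over $\mathbb C$ when restricted to the real tangent space of $\mathrm U(N)^m$, because this space spans the complex tangent space of $\mathcal X$. Multiplying by phases moves the point into $\mathrm{SU}(N)^m$ and preserves independence. Restricting further to that submanifold, of codimension $m$, lowers the rank by at most $m$.

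Let $d_G$ denote the right side of (1), which is $d$ or $d-m$. By analyticity, the differentials of these traces span a complex space of dimension at least $d_G$ on a dense open subset of $G^m$.

Choose a nonempty open subset of it on which $\tau_\ell$ has constant rank, and apply Lemma 11 to real and imaginary parts. Since $\overline{\operatorname{Tr}w}=\operatorname{Tr}w^{-1}$, the differential of every trace lies in the complex span of the differentials of the $\operatorname{Tr}w$ with $|w|\le\ell$. Conjugate words have equal traces, so $\nu(\ell)\ge d_G$.

Nontrivial conjugacy classes correspond to cyclically reduced words up to rotation. A word of length $j$ that is fixed by rotation through $i$ places, $1\le i\le j$, is determined by its first $i$ letters. By Burnside's orbit counting lemma,
$$\nu(\ell)\le\sum_{j=1}^\ell\frac1j\sum_{i=1}^j(q+1)q^{i-1}\le\frac{q+1}{q-1}\sum_{j=1}^\ell\frac{q^j}{j}.$$
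This proves (1). ∎

## Appendix C. Proof of the Main Theorem

*Proof of Theorem 1(a).* Let $e_j$ be the elementary symmetric functions of the eigenvalues of $W$. For $\ell\le N$, Newton's identities show that $\tau_\ell(W)$ determines $e_1,\dots,e_\ell$. So every $W$ is determined at length $N$.

Conversely, let $\omega=e^{2\pi i/N}$. For $\ell<N$, the matrices
$$z\operatorname{diag}(1,\omega,\dots,\omega^{N-1}),\qquad|z|=1,\tag{6}$$
all have the same $\tau_\ell$, while their determinant varies with $z$. Corollary 3 now gives the uniform statement.

Unitarity gives $e_{N-j}=e_N\overline{e_j}$. The analytic function $e_{\lfloor N/2\rfloor}$ is nonzero at the identity, and hence almost everywhere. Where it is nonzero,
$$e_N=e_{\lceil N/2\rceil}\big/\,\overline{e_{\lfloor N/2\rfloor}} ,$$
and the remaining $e_j$ follow from the same relation. So almost every $W$ is determined at length $\lceil N/2\rceil$. This gives $L^p$-universality when $2^{L+1}\ge N$.

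Now let $2\ell<N$. We show that the Chern density $\varphi$ does not agree almost everywhere with a function of $\tau_\ell$. If it did, then by Weyl's integration formula the same would hold in the eigenangles $\theta_1,\dots,\theta_N$, with respect to Lebesgue measure.

Choose a small box on which the angles are distinct modulo $2\pi$ and $2\pi\varphi=\sum_\alpha\theta_\alpha+\text{const}$. Up to nonzero factors, the gradients of $\varphi$ and of the real and imaginary parts of $\operatorname{Tr}W^j$, $1\le j\le\ell$, are
$$(1)_\alpha,\qquad(\sin j\theta_\alpha)_\alpha,\qquad(\cos j\theta_\alpha)_\alpha .$$
These $2\ell+1$ vectors are independent throughout the box, because a nonzero trigonometric polynomial of degree at most $\ell$ has at most $2\ell<N$ zeros on the circle. This contradicts Lemma 11. By Theorem 2, $\varphi$ cannot be approximated in $L^p$ when $2^{L+1}<N$. ∎

*Proof of Theorem 1(b).* Take $r=\lceil\log_qN\rceil$ and $c=2+\lfloor\log_qr\rfloor$. These satisfy the hypotheses of Theorem 4(i), and
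$$2r+c+6<2\log_qN+\log_qr+10=\Lambda+10 .$$
Corollary 3 gives universality when $2^L\ge\Lambda+10$. With $\ell=2r+c+6$, the first $L-1$ blocks constructed in Appendix A have $O(q^{\lceil\ell/2\rceil})=O_m(N\sqrt{\log N})$ channels, as stated in Section 6.

Conversely, suppose depth $L$ is $L^p$-universal, and put $\ell=2^L$. By Theorem 2, the hypothesis of Theorem 4(ii) holds. Since $q\ge3$, inequality (1) gives
$$N^2-1\le2\sum_{j=1}^\ell\frac{q^j}{j}\le\min\Bigl\{3q^\ell,\ \frac{6q^\ell}{\ell}\Bigr\}.$$
The first bound in the minimum comes from the geometric series. The second holds because consecutive terms of the sum have ratio at least $3/2$.

If $\ell\le r-1$, then $N>q^\ell\ge3$, and so $3q^\ell<3N\le N^2-1$, a contradiction. Hence $\ell\ge r$. Using $N^2-1\ge\frac34N^2$, we obtain
$$q^\ell\ge\frac{\ell N^2}{8}>\frac{rN^2}{q^2}.$$
Taking logarithms gives $2^L>\Lambda-2$. ∎

*Proof of Theorem 1(c).* For necessity, take $W_1$ from (6) and $W_2=\dots=W_m=I$.

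For sufficiency we use Shitov's theorem [8]: for any set of $n\times n$ matrices over a field, the words of length at most $2n\log_2n+4n$ span the algebra that the set generates. Let $2^L\ge4N\log_2N+12N$, and suppose that $\tau_{2^L}(W)=\tau_{2^L}(W')$. Apply the theorem with $n=2N$ to the matrices $(W_i\oplus W_i')^{\pm1}$.

The difference of the traces of the two diagonal blocks vanishes on a spanning set of the algebra, and hence on all words. So $W$ and $W'$ define unitary representations of the free group with the same character, and they are unitarily equivalent. Corollary 3 completes the proof. ∎

*Proof of Corollary 6.* Of two distinct plaquettes, each contains a link that the other does not. Conditioning on all the other links shows that the $W_k$ are Haar distributed and pairwise independent. With $g=f-\varphi$,
$$\mathbb E\Bigl|\sum_kg(W_k)\Bigr|^2=N_{\rm site}\|g\|_2^2+N_{\rm site}(N_{\rm site}-1)(\mathbb Eg)^2 .$$
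By Theorem 2, the $L^2$ closure of the available functions $f$ is the space of square integrable $\tau_{2^L}$-measurable functions. On this space, $f=\mathbb E[\varphi\mid\tau_{2^L}]$ minimizes the first term and makes the second zero. This proves the formula. By the proof of Theorem 1(a), the minimum is zero exactly when $N\le2^{L+1}$. ∎
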